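\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\CH}{\mathcal{CH}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Popt}{\sP_{\mathrm{opt}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{Exact Limits for Computing and Approximating Capacity-Achieving Input Distributions of Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
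\maketitle

\begin{abstract}
It is known that no Turing machine computes a capacity-achieving input distribution for every discrete memoryless channel with at least three inputs, and that an $\ell_1$-error below $1/2$ cannot be guaranteed. This paper determines exactly what can be guaranteed. The channels have $n\geq2$ inputs and $m\geq2$ outputs and are given by programs that approximate their entries. The machines may be probabilistic, but must stop with probability one. For every open class of channels and every tolerated error, the optimal worst-case success probability is characterized by a guessing game on explicit finite unions of polytopes. On the class of all channels, reading the channel does not improve this probability. There, the smallest error that can be guaranteed is $2-4/n$ for $n\geq3$ and $1-2/e$ for $n=2$, also for Banach-Mazur computable functions. The success probability at error $\eps\to0$ is asymptotic to an explicit constant times $\eps^{\min\{n,m\}-1}$. For $m\geq n$ it is exponentially small in $n$ at every fixed $\eps<2$. Finally, the open classes that permit exact computation are characterized, and the exact problem over all finite alphabets is shown to be Weihrauch equivalent to finding Nash equilibria of bimatrix games.
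\end{abstract}

\begin{IEEEkeywords}
Capacity-achieving input distribution, probabilistic Turing machine, computability, approximability.
\end{IEEEkeywords}

% =====================================================================
\section{Introduction}

The capacity of a discrete memoryless channel (DMC) is the maximum of the mutual information over all input distributions \cite{Shannon}. A maximizer tells a code designer how often each input letter should be used. Both the capacity and a maximizer are usually sought numerically, by the iteration of Blahut \cite{Blahut} and Arimoto \cite{Arimoto}. This iteration comes with an error bound for the capacity, but the bound does not control the distance to a maximizer.

Boche, Schaefer, and Poor \cite{BSP} showed that the difficulty is shared by all algorithms. For at least three input and two output letters, no function that assigns an optimal input distribution to each channel is Banach-Mazur computable \cite[Theorem 2]{BSP}. No such function can be computably approximated with a uniform $\ell_1$-error below $1/2$ either \cite[Theorem 4]{BSP}. The proof uses one channel near which the optimizer jumps between two distributions. Lee, Boche, and Kutyniok \cite{LBK} developed this into a general criterion that excludes errors below half the size of such a jump, and applied it to the same construction.\footnote{The arXiv version of \cite[Theorem 4]{LBK} states the constant $1$ for channels. For three inputs and the $\ell_1$-norm, Theorem \ref{the:all} below shows that the correct constant is $2/3$.}

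Probabilistic algorithms have been studied for related problems. Bastounis, Hansen, and Vla\v{c}i\'c \cite{BHV} construct classes of linear and convex programs with inexact input on which no halting algorithm reaches a given accuracy with probability above $1/2$. Pauly \cite{Pauly} determined the degree of non-computability of Nash equilibria of bimatrix games. Brattka, Gherardi, and H\"olzl \cite{BGH} showed that no Las Vegas algorithm finds such equilibria with a fixed positive probability.

For channels, these works leave open how small the error can actually be made, how much randomization helps, and which channels cause the obstruction. A single jump cannot answer these questions. One has to know all limits of optimal input distributions near a given channel.

In this paper, we determine these limits for every DMC and answer the three questions. Sections \ref{sec:comp} and \ref{sec:system} introduce the computability framework and the system model. Section \ref{sec:approx} contains the main result, a formula for the optimal worst-case success probability on any open class of channels, among machines that stop with probability one. On the class of all channels, no such machine improves on guessing without reading the channel. In particular, for $n\geq3$ inputs the constant $1/2$ of \cite{BSP} is replaced by the optimal constant $2-4/n$, which tends to the diameter of the simplex. Non-computability is also shown to hold for binary inputs. Section \ref{sec:exact} characterizes the open classes that permit exact computation and identifies the degree of non-computability of the unrestricted problem. Section \ref{sec:conclusion} concludes the paper.

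\subsection*{Notation}

The alphabets $\sX$ and $\sY$ have sizes $n\geq2$ and $m\geq2$, and $k=\min\{n,m\}$. We write $\sP(\sX)$ for the distributions on $\sX$ and $\CH$ for the channels from $\sX$ to $\sY$. A channel $W$ has rows $W_x=W(\cdot|x)$, and $pW=\sum_xp(x)W_x$. The point mass at $y$ is $\mathbf{1}_y$. Entropy $H$, binary entropy $h$, divergence $D$, and mutual information $I(p,W)$ are in nats, with $0\ln0=0$. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm, $\dist$ the corresponding distance to a set, and $B(p,\eps)$ the closed ball in $\sP(\sX)$. For channels, $\|V-W\|=\max_x\|V_x-W_x\|$. Open classes are open relative to $\CH$.

% =====================================================================
\section{Computability Framework}
\label{sec:comp}

We use the standard notions of computable analysis \cite{PR,Weihrauch}. A real number $x$ is \emph{computable} if some program produces, for each $i\in\N$, a rational number within $2^{-i}$ of $x$. Such a program is a \emph{representation} of $x$. A sequence $(x_l)_{l\in\N}$ is \emph{computable} if a representation of $x_l$ can be computed from $l$. These notions apply entrywise to distributions and channels. A subscript $c$ selects the computable members of a set, as in $\sP_c(\sX)$, or $\sU_c$ for $\sU\subset\CH$.

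\begin{definition}
A function $F:\sU_c\to\sP_c(\sX)$ is \emph{Borel-Turing computable} if a Turing machine transforms every representation of any $W\in\sU_c$ into a representation of $F(W)$. It is \emph{Banach-Mazur computable} if $(F(W_l))_{l\in\N}$ is computable for every computable sequence $(W_l)_{l\in\N}$ in $\sU$.
\end{definition}

The first property implies the second.

\begin{definition}
A \emph{probabilistic Turing machine} $\fT$ has access to independent fair random bits. Its output, when it stops, is an element of $\sP(\sX)$ with rational entries. A \emph{deterministic} machine is one that does not use the random bits.
\end{definition}

We need the following standard facts, cf. \cite{PR,Weihrauch}.
\begin{itemize}
\item Entropy and mutual information are computable continuous functions, including on the boundary of the simplex.
\item If $f(W,p)$ is a computable continuous function, its minimum and maximum over $p\in\sP(\sX)$ can be computed from $W$ and a program for $f$.
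\item Strict inequalities between computable numbers are \emph{semi-decidable}, i.e., there is a test that stops if and only if the inequality holds.
\end{itemize}

% =====================================================================
\section{System Model and Blahut-Arimoto Algorithm}
\label{sec:system}

\subsection{Communication System Model}

The capacity of $W\in\CH$ is $C(W)=\max_pI(p,W)$, and $\Popt(W)$ is the set of maximizers. We have $C(W)=0$ if and only if all rows are equal. The maximizers are characterized as follows \cite[Section 4.5]{Gallager}.

\begin{theorem}
\label{the:kt}
We have $p\in\Popt(W)$ if and only if there is a number $c$ with $D(W_x\|pW)\leq c$ for all $x$ and with equality on $\supp p$. In this case $c=C(W)$. All $p\in\Popt(W)$ induce the same output distribution $q_W=pW$.
\end{theorem}

Thus $\Popt(W)$ is the polytope of nonnegative solutions of $pW=q_W$ that vanish wherever $D(W_x\|q_W)<C(W)$. At a vertex $p$ of such a polytope, the rows $W_x$, $x\in\supp p$, are linearly independent, so that $|\supp p|\leq m$. Further, $q_W(y)=0$ only if $W(y|x)=0$ for all $x$.

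The identity $I(p,W)+D(pW\|q_W)=\sum_xp(x)D(W_x\|q_W)$ gives
\begin{equation}
\label{eq:output}
D(pW\|q_W)\leq C(W)-I(p,W).
\end{equation}
By Pinsker's inequality, $q_W$ can therefore be computed from $W$ by searching for a rational $p$ that makes the right-hand side small.

We measure algorithms by their worst-case performance on a class of channels.

\begin{definition}
\label{def:ach}
A pair $(\eps,s)$ is \emph{achievable} on $\sU\subset\CH$ if there is a probabilistic Turing machine that, on every representation of every $W\in\sU_c$, stops with probability one and has an output $a$ with
\[
\Pr\{\dist(a,\Popt(W))\leq\eps\}\geq s.
\]
The \emph{optimal success probability} $\sigma(\sU,\eps)$ is the supremum of all $s$ such that $(\eps+\eta,s)$ is achievable for every $\eta>0$. The \emph{optimal error} $\rho(\sU)$ is the infimum of all $\eps$ for which a deterministic machine achieves $(\eps,1)$.
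\end{definition}

\subsection{Blahut-Arimoto Algorithm}

The Blahut-Arimoto algorithm usually starts from the uniform distribution $u$ and iterates
\[
p_{i+1}(x)\propto p_i(x)\exp D(W_x\|p_iW).
\]
The values $I(p_i,W)$ converge to $C(W)$. Any computable stopping rule that always terminates turns the iteration, after arbitrarily fine rounding, into a machine as in Definition \ref{def:ach}. The bounds below thus apply to all such rules and to all computable choices of the starting point.

% =====================================================================
\section{Approximability of an Optimal Input Distribution}
\label{sec:approx}

The bound of \cite{BSP} corresponds to $\rho(\CH)\geq\frac12$ for $n\geq3$. We ask for the entire trade-off between error and success probability.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 1:} Let $\sU$ be an open class of channels and $\eps\geq0$. What are the values of $\sigma(\sU,\eps)$ and $\rho(\sU)$?
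\end{tcolorbox}

The answer involves the sets
\[
\sS_\beta=\big\{p\in\sP(\sX):|\supp p|\leq m,\ \max_xp(x)\leq\beta\big\}.
\]
We abbreviate $\sS=\sS_{1-1/e}$. If $C(W)>0$, let
\begin{equation}
\label{eq:K}
\sK(W)=\{p\in\Popt(W):|\supp p|\leq m\}.
\end{equation}
If $C(W)=0$, let $\sK(W)=\sS_{1/2}$ when all entries of $W$ are positive, and $\sK(W)=\sS$ otherwise. In each case $\sK(W)$ is a nonempty finite union of polytopes in $\Popt(W)$.

For a nonempty compact set $\sK\subset\sP(\sX)$, define
\begin{align*}
v(\sK,\eps)&=\sup_\mu\inf_{p\in\sK}\mu(B(p,\eps)),\\
\rad\sK&=\min_{a\in\sP(\sX)}\max_{p\in\sK}\|a-p\|,
\end{align*}
where $\mu$ ranges over the Borel probability measures on $\sP(\sX)$. Thus $v(\sK,\eps)$ is the best chance of guessing an unknown point of $\sK$ to within $\eps$. We can now state the main result.

\begin{theorem}
\label{the:main}
Let $n,m\geq2$ and let $\sU\subset\CH$ be nonempty and open. Then for all $\eps\geq0$,
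\begin{align}
\sigma(\sU,\eps)&=\inf_{W\in\sU_c}v(\sK(W),\eps),\label{eq:sigma}\\
\rho(\sU)&=\sup_{W\in\sU_c}\rad\sK(W).\label{eq:rho}
\end{align}
Moreover, for each $W\in\sU_c$ there is a computable sequence $(W_l)_{l\in\N}$ in $\sU$, whose members are rational or equal to $W$, with the following property. Every probabilistic Turing machine $\fT$ that stops with probability one on each input $l\in\N$ satisfies, for all $\eps\geq0$,
\begin{equation}
\label{eq:universal}
\inf_l\Pr\{\dist(\fT(l),\Popt(W_l))\leq\eps\}\leq v(\sK(W),\eps).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections \ref{sec:converse} and \ref{sec:ach}.
\end{IEEEproof}

In \eqref{eq:universal}, the machine knows the index $l$ and may be designed for this particular sequence. For the class of all channels, the result takes an explicit form.

\begin{theorem}
\label{the:all}
Let $n,m\geq2$. Then $\sigma(\CH,\eps)=v(\sS,\eps)$ for all $\eps\geq0$, and this value does not change if only machines that ignore their input are admitted. The bound \eqref{eq:universal} holds with $v(\sS,\eps)$ on a single computable sequence of rational channels. Furthermore:
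\begin{enumerate}
\item The optimal error is
\[
\rho(\CH)=\begin{cases}1-2/e,&n=2,\\2-4/n,&n\geq3,\end{cases}
\]
and it is attained by always returning $u$.
\item For fixed $n,m$ and $\eps\to0$,
\[
\sigma(\CH,\eps)=\frac{\binom{2k-2}{k-1}\,(1+O(\eps))}{\binom nk(1-ke^{1-k})}\Big(\frac\eps2\Big)^{k-1}.
\]
\item If $m\geq n$ and $0\leq\eps<2$, then
\[
\sigma(\CH,\eps)\leq\exp\big(2-(2-\eps)^2n/32\big).
\]
\item If $n=2$ and $\eps>0$, then $\sigma(\CH,\eps)=1/\lceil(1-2/e)/\eps\rceil$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:eval}.
\end{IEEEproof}

The next statement contains Theorems 2 and 4 of \cite{BSP}, extends them to binary inputs, and gives the optimal constant.

\begin{corollary}
\label{cor:bm}
Let $\sU$ be nonempty and open. Every Banach-Mazur computable function $F:\sU_c\to\sP_c(\sX)$ satisfies
\[
\sup_{W\in\sU_c}\dist(F(W),\Popt(W))\geq\rho(\sU).
\]
For $\sU=\CH$, equality holds for the constant function $u$.
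\end{corollary}
\begin{IEEEproof}
Let $\eps$ be the supremum, let $\eta>0$, and fix $W\in\sU_c$. For the sequence in Theorem \ref{the:main}, $(F(W_l))_{l\in\N}$ is computable. Hence a deterministic machine produces from $l$ a rational distribution within $\eta$ of $F(W_l)$. Then \eqref{eq:universal} gives $v(\sK(W),\eps+\eta)=1$, so $\rad\sK(W)\leq\eps+\eta$ by Lemma \ref{lem:v} below. Now use \eqref{eq:rho}. The last claim is part 1) of Theorem \ref{the:all}.
\end{IEEEproof}

% ---------------------------------------------------------------------
\subsection{Preliminary Considerations}

We show that $\sK(W)$ consists exactly of the limits of unique optimizers of channels tending to $W$. We begin with two bounds on the largest mass of an optimizer. The first was conjectured by Majani and Rumsey and proved by Liang \cite{Liang}; see also \cite{SF}. Appendix \ref{app:mass} proves both.

\begin{lemma}
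\label{lem:mass}
Let $C(W)>0$, $p\in\Popt(W)$, and $t=\max_xp(x)$. Then $t\leq1-1/e$ and
\[
\Gamma(W,t):=\min_{x,x',y}\big[t^2W(y|x)-(1-t)^2W(y|x')\big]\leq0.
\]
\end{lemma}

For arbitrary $W$ and $p$, let $t=\max_xp(x)$, and let $p_{[m+1]}$ be the $(m+1)$-th largest entry of $p$, or zero if $n\leq m$. Set
\[
\begin{split}
\Phi(W,p)=\max\big\{&C(W)-I(p,W),\ p_{[m+1]},\\
&t-1+1/e,\ \Gamma(W,t)\big\}.
\end{split}
\]
This is a nonnegative computable continuous function, and
\begin{equation}
\label{eq:zero}
\sK(W)=\{p\in\sP(\sX):\Phi(W,p)=0\}\subset\sS.
\end{equation}
For $C(W)>0$ this follows from Lemma \ref{lem:mass}. If all rows equal $q$, then $\Gamma(W,t)=\min_y(2t-1)q(y)$. This is nonpositive exactly when $t\leq\frac12$ or $q$ has a zero entry, so \eqref{eq:zero} holds again. Thus one computable function describes $\sK(W)$, although no algorithm can decide which case of the definition applies.

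The next lemma constructs channels with prescribed optimizers.

\begin{lemma}
\label{lem:radial}
Let $q\in\sP(\sY)$, $p\in\sP(\sX)$, and $A=\supp p$. Let $b_x\in\R^{\sY}$, $x\in A$, satisfy $\sum_{x\in A}p(x)b_x=0$. Suppose that a channel $V$ and numbers $c>0$ and $t_x>0$ satisfy
\begin{align*}
&V_x=q+t_xb_x,\quad D(V_x\|q)=c&&\text{for }x\in A,\\
&D(V_x\|q)<c&&\text{for }x\notin A.
\end{align*}
Then $C(V)=c$, and the distribution $p'$ on $A$ with $p'(x)\propto p(x)/t_x$ is optimal for $V$. If the vectors $b_x$ have rank $|A|-1$, then $p'$ is the only optimizer.
\end{lemma}
\begin{IEEEproof}
We have $p'V=q$, so Theorem \ref{the:kt} gives the first two claims. Any optimizer $p''$ is supported in $A$ and satisfies $p''V=q$, i.e., $\sum_xp''(x)t_xb_x=0$. Under the rank assumption, $(p''(x)t_x)_{x\in A}$ is a multiple of $p$, so $p''=p'$.
\end{IEEEproof}

\begin{lemma}
\label{lem:limit}
Let $\sG$ be the closure of the set of pairs $(V,p)$ with $\Popt(V)=\{p\}$. Then $(W,p)\in\sG$ if and only if $p\in\sK(W)$.
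\end{lemma}
\begin{IEEEproof}
If $\Popt(V)=\{p\}$, then $\sK(V)=\{p\}$ and $\Phi(V,p)=0$. By continuity, $\Phi$ vanishes on $\sG$, which proves one direction. For the other, let $p\in\sK(W)$ and $A=\supp p$, so that $2\leq|A|\leq m$. We distinguish four cases.

\emph{1) $C(W)>0$ and $q=q_W$ is strictly positive.} Fix $\theta\in(0,1)$ and put $c=\theta C(W)$. For all $x$,
\begin{equation}
\label{eq:inner}
D\big(q+\theta(W_x-q)\,\big\|\,q\big)<c.
\end{equation}
This is trivial if $W_x=q$ and follows from strict convexity otherwise. Since $D(W_x\|q)=C(W)$ on $A$, there is $\theta'\in(\theta,1)$ with
\begin{equation}
\label{eq:outer}
D\big(q+\theta'(W_x-q)\,\big\|\,q\big)>c,\qquad x\in A.
\end{equation}
The distributions in \eqref{eq:inner} and \eqref{eq:outer} are strictly positive.

The vectors $W_x-q$ lie in the $(m-1)$-dimensional space of vectors with zero sum, and $\sum_xp(x)(W_x-q)=0$. Fix $x_0\in A$. Within this space, perturb the $|A|-1\leq m-1$ vectors with $x\in A\setminus\{x_0\}$ into linearly independent vectors $b_x$. Define $b_{x_0}$ by $\sum_{x\in A}p(x)b_x=0$.

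For a sufficiently small perturbation, we have $\|b_x-(W_x-q)\|<1-\theta$ on $A$, and positivity, \eqref{eq:inner}, and \eqref{eq:outer} persist with $b_x$ in place of $W_x-q$. The intermediate value theorem yields $t_x\in(\theta,\theta')$ with $D(q+t_xb_x\|q)=c$. Put $V_x=q+t_xb_x$ on $A$ and $V_x=q+\theta(W_x-q)$ elsewhere. By Lemma \ref{lem:radial}, $V$ has the unique optimizer $p'$. As $\theta\to1$, we get $(V,p')\to(W,p)$.

\emph{2) $C(W)>0$ and $q_W$ has zero entries.} The corresponding output letters are never produced by $W$. Choose $y_0$ with $q_W(y_0)>0$. Let $V$ be $W$ followed by the map that changes $y_0$ into each unused letter with a small probability $\delta$. Merging these letters with $y_0$ recovers $W$. Hence $I(\cdot,V)=I(\cdot,W)$ and $p\in\sK(V)$. Since $q_V$ is strictly positive, case 1) gives $(V,p)\in\sG$. Now let $\delta\to0$.

\emph{3) All rows equal $q$, and $p\in\sS_{1/2}$.} Since $\sG$ is closed, we may assume that $q$ is strictly positive. Give the zero-sum vectors the Euclidean norm $(\sum_yb(y)^2/q(y))^{1/2}$. We claim that there are unit vectors $b_x$, $x\in A$, with $\sum_xp(x)b_x=0$.

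If $m=2$, then $p$ has two masses $\frac12$, and we take opposite vectors. If $m\geq3$, order $A$ and find the first letter at which the cumulative mass exceeds $\frac12$. The letters before it, the letter itself, and the letters after it form three groups of mass at most $\frac12$ each. These masses are the side lengths of a possibly degenerate plane triangle. Assign to each letter the direction of its side in a traversal of the triangle. This proves the claim.

We have $D(q+tb_x\|q)=t^2/2+O(t^3)$. For small $\delta>0$ there are therefore $t_x=\delta(1+o(1))$ with $D(q+t_xb_x\|q)=\delta^2/2$. Put $V_x=q+t_xb_x$ on $A$ and $V_x=q$ elsewhere. Lemma \ref{lem:radial} gives $C(V)>0$ and $p'\in\sK(V)$, so $(V,p')\in\sG$ by case 1). As $\delta\to0$, we get $(V,p')\to(W,p)$.

\emph{4) All rows equal $q$, and $p\notin\sS_{1/2}$.} Then $q(y_0)=0$ for some $y_0$, and $\frac12<p(x_0)\leq1-1/e$ for some $x_0$. For $\theta\in[0,1)$ and small $\delta>0$, set
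\begin{align*}
V_{x_0}&=(1-\theta\delta)q+\theta\delta\mathbf{1}_{y_0},\\
V_x&=(1-\delta)q+\delta\mathbf{1}_{y_0},\qquad x\neq x_0.
\end{align*}
The mutual information depends only on the mass $w$ at $x_0$. With $z=\delta(1-w(1-\theta))$, it equals
\[
h(z)-wh(\theta\delta)-(1-w)h(\delta).
\]
This function is strictly concave in $w$ and vanishes at $0$ and $1$. At its maximizer $w_\delta\in(0,1)$, we have
\[
\ln\frac{1-z}{z}=\frac{h(\delta)-h(\theta\delta)}{\delta(1-\theta)}
=\ln\frac e\delta+\frac{\theta\ln\theta}{1-\theta}+O(\delta).
\]
Consequently, as $\delta\to0$,
\[
w_\delta\to\tau(\theta):=\frac{1-\exp\big(-1-\frac{\theta\ln\theta}{1-\theta}\big)}{1-\theta}.
\]
The function $\tau$ is continuous on $[0,1)$, and $\tau(0)=1-1/e$. As $\theta\to1$, the exponent is $-(1-\theta)/2+O((1-\theta)^2)$, so $\tau(\theta)\to\frac12$. We can thus choose $\theta$ with $\tau(\theta)=p(x_0)$.

Let $p_\delta$ put mass $w_\delta$ on $x_0$ and divide the rest among the other letters in proportion to $p$. Then $C(V)>0$ and $p_\delta\in\sK(V)$, so $(V,p_\delta)\in\sG$ by cases 1) and 2). Letting $\delta\to0$ completes the proof.
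\end{IEEEproof}

The perturbations in cases 3) and 4) belong to the two classes of very noisy channels studied by Majani \cite{Majani}. Next, we record three properties of the guessing game.

\begin{lemma}
\label{lem:v}
The supremum defining $v(\sK,\eps)$ is attained, and $v(\sK,\eps)$ is right-continuous in $\eps$. It equals $1$ if and only if $\eps\geq\rad\sK$.
\end{lemma}
\begin{IEEEproof}
Let $s=\lim_{\eta\downarrow0}v(\sK,\eps+\eta)\geq v(\sK,\eps)$. Choose $\mu_j$ with $\mu_j(B(p,\eps+1/j))\geq s-1/j$ for all $p\in\sK$, and let $\mu$ be a weak limit of a subsequence. Since the balls are closed, $\mu(B(p,\eps+\eta))\geq s$ for all $p\in\sK$ and $\eta>0$. Hence $\mu(B(p,\eps))\geq s$, which proves the first two claims. If $s=1$, any point in the support of $\mu$ is within $\eps$ of all of $\sK$. The reverse implication follows by taking a point mass.
\end{IEEEproof}

\begin{lemma}
\label{lem:dense}
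If $W$ is computable, then all vertices of $\Popt(W)$ are computable, and $\sK(W)$ contains a computable dense sequence.
\end{lemma}
\begin{IEEEproof}
A vertex solves $pW=q_W$ on a support whose rows are linearly independent. Since $q_W$ is computable by \eqref{eq:output}, so is the vertex, by Cramer's rule. If $C(W)>0$, then $\sK(W)$ is a finite union of faces of $\Popt(W)$. If $C(W)=0$, it is a finite union of polytopes defined by linear constraints with computable coefficients. In both cases, each polytope has computable vertices. Enumerate the rational convex combinations of the vertices of each polytope.
\end{IEEEproof}

The dense sequence is not claimed to depend computably on $W$. We only need it for a fixed channel.

% ---------------------------------------------------------------------
\subsection{Non-Approximability of an Optimal Input Distribution}
\label{sec:converse}

As in \cite{BSP}, we keep the channel at $W$ until a simulated computation produces an output, and then perturb it. Here the simulated machine is the approximating machine itself, and the perturbation is chosen after its output distribution has been inspected. A related adversary for inexact input is used in \cite{BHV}.

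\begin{IEEEproof}[Proof of Theorem \ref{the:main}, converse]
Fix $W\in\sU_c$ and a computable dense sequence $(p_j)_{j\in\N}$ in $\sK(W)$. Fix $i_0$ such that $\sU$ contains all channels within $2^{-i_0}$ of $W$. From $j$ and $i$ we can compute a rational distribution $p_{j,i}$ with $\|p_{j,i}-p_j\|<2^{-i}$. We can also compute a rational channel $V_{j,i}$ with
\begin{equation}
\label{eq:V}
\|V_{j,i}-W\|<2^{-i},\quad\max_{p\in\Popt(V_{j,i})}\|p-p_j\|<2^{-i}.
\end{equation}
Indeed, Lemma \ref{lem:limit} gives a channel with these properties. Since $\Popt$ has a closed graph and $\sP(\sX)$ is compact, they persist for all sufficiently close channels, including rational ones. For a candidate $V$, the second property is equivalent to
\[
\min_p\max\big\{C(V)-I(p,V),\ 2^{-i}-\|p-p_j\|\big\}>0.
\]
Both properties are thus semi-decidable, and a parallel search finds $V_{j,i}$.

Let $l\in\N$ effectively enumerate all triples $(\fT,\alpha,s)$ of a probabilistic Turing machine and two rational numbers. Let $\mu_{l,i}(a)$ be the probability that $\fT$, on input $l$, stops within $i$ steps with output $a$. This finite list of rational numbers can be computed by trying all strings of $i$ random bits. Say that $l$ \emph{acts at stage} $i\geq i_0$ if some $j\leq i$ satisfies
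\begin{equation}
\label{eq:act}
\mu_{l,i}\big(\{a:\|a-p_{j,i}\|>\alpha+2^{1-i}\}\big)>1-s.
\end{equation}
This condition is decidable. If $l$ ever acts, set $W_l=V_{j,i}$ for the first such $i$ and the least corresponding $j$. Otherwise, set $W_l=W$.

The sequence lies in $\sU$ and is computable. To approximate $W_l$ within $2^{-i}$, examine the stages up to $i+1$. If $l$ has acted, $W_l$ is known exactly. If not, $\|W_l-W\|<2^{-i-1}$, and it suffices to approximate $W$ within $2^{-i-1}$.

Now let $\fT$ stop with probability one on every $l$. Let $\eps\geq0$, and let $s>v(\sK(W),\eps)$ be rational. By Lemma \ref{lem:v}, there is a rational $\alpha>\eps$ with $v(\sK(W),\alpha)<s$. Let $l$ encode $(\fT,\alpha,s)$, and let $\mu$ be the distribution of $\fT(l)$. By the definition of $v$, some $p\in\sK(W)$ has $\mu(B(p,\alpha))<s$.

Since $\mu$ has total mass one and is carried by a countable set, there are a finite set $E$ and $\eta>0$ with
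\[
\mu(E)>1-s,\qquad\|a-p\|>\alpha+2\eta\ \text{ for all }a\in E.
\]
Choose $j$ with $\|p_j-p\|<\eta$. As $\mu_{l,i}(E)\to\mu(E)$, condition \eqref{eq:act} holds for all large $i$. Hence $l$ acts.

Consider the pair $(j,i)$ that actually defines $W_l$. By \eqref{eq:V}, every optimizer of $W_l$ is within $2^{1-i}$ of $p_{j,i}$. So \eqref{eq:act} gives
\[
\Pr\{\dist(\fT(l),\Popt(W_l))\leq\eps\}<s.
\]
Letting $s\downarrow v(\sK(W),\eps)$ proves \eqref{eq:universal}.

Finally, suppose that a machine achieves $(\eps+\eta,s)$ on $\sU$. Run it on a representation of $W_l$ computed from $l$. Then \eqref{eq:universal} gives $s\leq v(\sK(W),\eps+\eta)$. Right-continuity yields ``$\leq$'' in \eqref{eq:sigma}. Taking $s=1$ and using Lemma \ref{lem:v} yields ``$\geq$'' in \eqref{eq:rho}.
\end{IEEEproof}

% ---------------------------------------------------------------------
\subsection{A Matching Algorithm}
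\label{sec:ach}

\begin{IEEEproof}[Proof of Theorem \ref{the:main}, achievability]
We may assume that the infimum in \eqref{eq:sigma} is positive. Choose a positive rational $s$ below it and a rational $\alpha>\eps$. Call a probability measure on $\sP(\sX)$ \emph{simple} if it is carried by finitely many rational distributions and has dyadic weights. For simple $\mu$, define the computable continuous function
\[
\psi_\mu(p)=\max_{E\subset\supp\mu:\ \mu(E)>s}\ \min_{a\in E}\big(\alpha-\|a-p\|\big).
\]
We have $\psi_\mu(p)>0$ if and only if the open ball of radius $\alpha$ about $p$ has measure greater than $s$. By \eqref{eq:zero} and compactness, this holds for all $p\in\sK(W)$ if and only if
\begin{equation}
\label{eq:test}
\min_{p\in\sP(\sX)}\max\{\Phi(W,p),\psi_\mu(p)\}>0.
\end{equation}
Given $W$, the machine tests \eqref{eq:test} for all simple $\mu$ in parallel. When a test succeeds, it outputs a sample from that $\mu$. Since $\emptyset\neq\sK(W)\subset\Popt(W)$, the output is within $\alpha$ of an optimizer with probability greater than $s$.

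To see that some test succeeds, take a measure attaining $v(\sK(W),\eps)>s$. Move its mass to a finite rational net, moving each point by less than $\alpha-\eps$. Then round the weights to a dyadic probability vector, with a total change below $v(\sK(W),\eps)-s$. The resulting measure satisfies \eqref{eq:test}. Thus $(\alpha,s)$ is achievable, which proves \eqref{eq:sigma}.

If the search is restricted to point masses, with $s=\frac12$, the machine is deterministic and stops exactly when $\rad\sK(W)<\alpha$. Its output is then within $\alpha$ of every point of $\sK(W)$. This proves \eqref{eq:rho}.
\end{IEEEproof}

% ---------------------------------------------------------------------
\subsection{Evaluation for Specific Classes of Channels}
\label{sec:eval}

\begin{IEEEproof}[Proof of Theorem \ref{the:all}]
By \eqref{eq:zero}, $\sK(W)\subset\sS$ for all $W$. Equality holds for the rational channel whose rows all equal one point mass. Theorem \ref{the:main} now gives $\sigma(\CH,\eps)=v(\sS,\eps)$, $\rho(\CH)=\rad\sS$, and the sequence of rational channels. The simple measure found in Section \ref{sec:ach} for this channel works for every channel, so it can be built into a machine that ignores its input.

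For part 1), the function $a\mapsto\max_{p\in\sS}\|a-p\|$ is convex and invariant under permutations of $\sX$. It is therefore minimized at $u$. For $n=2$, the set $\sS$ is given by $1/e\leq p(1)\leq1-1/e$, so the radius is $1-2/e$. For $n\geq3$, we use
\[
\|p-u\|=2-2\sum_x\min\{p(x),1/n\}.
\]
A largest entry of $p\in\sS$ contributes $1/n$ to the sum. The other entries have total mass at least $1/e>1/n$, so together they contribute at least $1/n$. Hence $\|p-u\|\leq2-4/n$, with equality at $(\frac12,\frac12,0,\dots,0)\in\sS$. Since every channel has an optimizer in $\sS$, returning $u$ attains the radius.

For part 4), identify $p$ with $p(1)$. Then $\sS$ is an interval of length $L=1-2/e$, and a ball of radius $\eps$ extends $\eps/2$ to each side of its center. With $N=\lceil L/\eps\rceil$, the set $\sS$ is covered by $N$ balls. Guessing one of their centers uniformly gives $v\geq1/N$. Since $(N-1)\eps<L$, there are also $N$ points of $\sS$ whose balls are disjoint, so $v\leq1/N$.

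Parts 2) and 3) are proved in Appendix \ref{app:game}.
\end{IEEEproof}

The worst channels in Theorem \ref{the:all} have capacity near zero. A lower bound on the capacity changes the exponent of the success probability as follows.

\begin{corollary}
\label{cor:rate}
Fix $n,m\geq2$ and $0\leq R<\ln k$. Let $r=\lfloor e^R\rfloor$ and $\CH_{>R}=\{W:C(W)>R\}$. Then, as $\eps\to0$,
\[
\sigma(\CH_{>R},\eps)=\Theta(\eps^{k-r-1}).
\]
\end{corollary}
\begin{IEEEproof}
Let $d=k-r-1$ and $C(W)>R$. The set $\sK(W)$ is the union of the faces $\{p\in\Popt(W):\supp p\subset A\}$ with $|A|=k$. A nonempty face contains a vertex $p$, and $\ln|\supp p|\geq C(W)>R$. So the rows indexed by $A$ have rank at least $r+1$, and the face has dimension at most $d$. By comparing volumes, a maximal $\eps$-separated subset of the face has at most $(1+4/\eps)^d$ points. Guessing uniformly among these points, over all faces, gives
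\[
v(\sK(W),\eps)\geq\tbinom nk^{-1}(1+4/\eps)^{-d}.
\]

Conversely, let $W_x=\mathbf{1}_{\min\{x,r+1\}}$ for $x=1,\dots,n$. Its capacity is $\ln(r+1)>R$. The set $\sK(W)$ contains every distribution on $\{1,\dots,k\}$ with $p(x)=1/(r+1)$ for $x\leq r$. These distributions form a simplex of dimension $d$, which contains $\Omega(\eps^{-d})$ points with disjoint $\eps$-balls. Thus $v(\sK(W),\eps)=O(\eps^d)$, and \eqref{eq:sigma} completes the proof.
\end{IEEEproof}

% ---------------------------------------------------------------------
\subsection{Discussion}

\begin{remark}
Consider the Blahut-Arimoto algorithm with any computable stopping rule that always terminates. By Theorem \ref{the:all}, the worst-case distance of its final iterate from $\Popt(W)$ is at least $\rho(\CH)$. The uniform starting point already meets this guarantee. The statement concerns the distance to an optimizer; the loss in mutual information can still be made arbitrarily small.
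\end{remark}

\begin{remark}
Describing an optimal error as the radius of a set of indistinguishable solutions is a classical idea of information-based complexity \cite{TWW}. What makes \eqref{eq:sigma} and \eqref{eq:rho} explicit and effective here is the identification of that set in Lemma \ref{lem:limit}, together with its computable description \eqref{eq:zero}.
\end{remark}

\begin{remark}
Stopping with probability one is a necessary assumption, cf. the analogous distinction in \cite{BHV}. For $n=2$, a machine may toss a coin and either return $u$, or wait until it sees that the rows differ and then approximate the unique optimizer. It succeeds with probability at least $\frac12$ at any positive tolerance, but may run forever. Also, as in \cite{BSP}, channels are given by representations. We make no impossibility claim for channels given as explicit lists of fractions.
\end{remark}

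\begin{remark}
It is asked in \cite[Section IV-C]{BSP} whether the extreme points of $\Popt(W)$ are computable for every computable $W$. Lemma \ref{lem:dense} shows that they are.
\end{remark}

% =====================================================================
\section{Computability of an Optimal Input Distribution}
\label{sec:exact}

We now turn from approximation to exact computation.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 2:} On which open classes of channels can an optimal input distribution be computed? How hard is the problem without any restriction on the channel?
\end{tcolorbox}

\begin{theorem}
\label{the:exact}
For nonempty open $\sU\subset\CH$, the following are equivalent.
\begin{enumerate}
\item Some Borel-Turing computable $F$ satisfies $F(W)\in\Popt(W)$ for all $W\in\sU_c$.
\item Some Banach-Mazur computable $F$ does so.
\item The set $\sK(W)$ is a single point for every $W\in\sU_c$.
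\end{enumerate}
For $n\geq3$, condition 3) says that every $W\in\sU_c$ has a unique optimizer. For $n=2$, it says that no $W\in\sU_c$ has both equal rows and a zero entry.
\end{theorem}
\begin{IEEEproof}
Clearly 1) implies 2). By Corollary \ref{cor:bm} and \eqref{eq:rho}, 2) implies 3). Under 3), run the deterministic machine of Section \ref{sec:ach} with $\alpha=2^{-i}$, $i\in\N$. This gives a representation of the single point of $\sK(W)$, so 1) holds.

If $C(W)>0$, then $\sK(W)$ contains all vertices of $\Popt(W)$. It is thus a single point exactly when the optimizer is unique. For $n=2$ this is always so, since distinct rows are linearly independent. If $C(W)=0$, then by definition $\sK(W)$ is a single point exactly when $n=2$ and $W$ is strictly positive.
\end{IEEEproof}

For $n\geq3$, the non-computability found in \cite{BSP} therefore occurs in every neighborhood of every computable channel with more than one optimizer.

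\begin{corollary}
Let $0\leq R<\ln k$. An optimal input distribution can be computed on $\CH_{>R}$ if and only if $R\geq\ln(n-1)$.
\end{corollary}
\begin{IEEEproof}
If $C(W)>\ln(n-1)$, then a vertex of $\Popt(W)$ has full support. All rows are then linearly independent, and the optimizer is unique. If $R<\ln(n-1)$, then $r\leq n-2$. The channel $W_x=\mathbf{1}_{\min\{x,r+1\}}$ then lies in $\CH_{>R}$ and has more than one optimizer. Apply Theorem \ref{the:exact}.
\end{IEEEproof}

For the second part of Question 2, inputs and outputs are arbitrary real vectors, given as streams of rational approximations with errors $2^{-i}$. The dimensions are part of the input. One problem is \emph{Weihrauch reducible} to another if a machine can solve it with one call to the other, whichever valid answer that call returns. Two problems are \emph{equivalent} if each reduces to the other, cf. \cite{KP}. Consider the following problems.
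\begin{itemize}
\item $\mathrm{OPT}$: given a DMC, find an optimal input distribution.
\item $\mathrm{NASH}$: given a real bimatrix game, find a mixed Nash equilibrium.
\item $\mathrm{DIV}$: given finitely many pairs $0\leq a_j\leq b_j$, find $z_j\in[0,1]$ with $b_jz_j=a_j$.
\end{itemize}
Pauly \cite{Pauly} proved that $\mathrm{NASH}$ and $\mathrm{DIV}$ are equivalent.

\begin{theorem}
$\mathrm{OPT}$ is Weihrauch equivalent to $\mathrm{NASH}$ and to $\mathrm{DIV}$.
\end{theorem}
\begin{IEEEproof}
We first reduce $\mathrm{OPT}$ to $\mathrm{NASH}$. A distribution $p$ is optimal if and only if
\begin{align*}
&\textstyle\sum_xp(x)(W_x-q_W)=0,\\
&\textstyle\sum_xp(x)\big(H(W_x)-H(q_W)+C(W)\big)=0.
\end{align*}
Write this system as $Mp=0$. By \eqref{eq:output}, $M$ can be computed from $W$. Consider the zero-sum game whose rows are those of $M$ and $-M$, with the column player minimizing. Its value is $\min_p\|Mp\|_\infty=0$. In every equilibrium, the column strategy therefore lies in $\Popt(W)$.

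Next we reduce $\mathrm{DIV}$ to $\mathrm{OPT}$. Given $N\geq1$ pairs, consider distributions $\pi$ on $\Xi=\{1,\dots,N\}\times\{0,1\}$ such that, for all $j$,
\begin{align*}
\pi(j,0)+\pi(j,1)&=\textstyle\frac1N\sum_{\xi\in\Xi}\pi(\xi),\\
(b_j-a_j)\pi(j,1)&=a_j\pi(j,0).
\end{align*}
Such a $\pi$ exists, and each one gives a valid answer $z_j=N\pi(j,1)$. Write the system as $M\pi=0$ with $d=2N$ rows, scaled so that $\sum_iM_{i\xi}^2\leq\frac12$ for every $\xi$.

The function $\phi(t)=\ln2-h(\frac{1+t}2)$ is even, satisfies $\phi(t)\leq t^2$, and increases strictly from $0$ to $\ln2$ on $[0,1]$. We can thus compute $t_\xi\in[0,1]$ with $\phi(t_\xi)+\sum_i\phi(M_{i\xi})=\ln2$. Define a channel from $\Xi\times\{\pm1\}$ to $\{0,\dots,d\}\times\{\pm1\}$ by
\[
W(i,\omega|\xi,\kappa)=\frac1{2d+2}\begin{cases}1+\omega\kappa t_\xi,&i=0,\\1+\omega M_{i\xi},&i\geq1.\end{cases}
\]
Every row has divergence $(\ln2)/(d+1)$ from the uniform distribution. If $M\pi=0$, then the input $p(\xi,\kappa)=\pi(\xi)/2$ produces the uniform output. By Theorem \ref{the:kt}, this input is optimal, and so every optimizer produces the uniform output. The marginal on $\Xi$ of any optimizer therefore solves $M\pi=0$.
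\end{IEEEproof}

% =====================================================================
\section{Conclusion}
\label{sec:conclusion}

For every DMC, we have determined the limits of unique optimizers of nearby channels. These sets give the optimal error and the optimal success probability on every open class of channels, for machines that read representations and stop with probability one. On the class of all channels, the worst-case guarantees are those of a guess made without reading the channel. A promised lower bound on the capacity improves the exponent of the success probability in integer steps. Exact computation on an open class is possible precisely when the limit set of each of its computable channels is a single point. Over all finite alphabets, the exact problem has the same Weihrauch degree as finding equilibria of bimatrix games.

% =====================================================================
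\appendices

\section{The Largest Mass of an Optimal Input}
\label{app:mass}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mass}]
Let $p(x_0)=t$. Since $C(W)>0$, we have $t<1$. Put $Q_1=W_{x_0}$, $Q_0=\sum_{x\neq x_0}p(x)W_x/(1-t)$, and $Q_w=wQ_1+(1-w)Q_0$, so that $Q_t=q_W$. Theorem \ref{the:kt} and convexity give
\[
D(Q_0\|Q_t)\leq C(W)=D(Q_1\|Q_t).
\]
In particular, $Q_0\neq Q_1$. The second derivative of $w\mapsto-H(Q_w)$ on $(0,1)$ is
\[
J(w)=\sum_{y:\,Q_1(y)\neq Q_0(y)}\frac{(Q_1(y)-Q_0(y))^2}{Q_w(y)}>0.
\]
The two divergences are the remainders, at $0$ and at $1$, of the first-order Taylor expansion of $-H(Q_w)$ about $t$. Hence
\begin{equation}
\label{eq:int}
\int_0^twJ(w)\,dw\leq\int_t^1(1-w)J(w)\,dw.
\end{equation}
The function $g(w)=(1-w)J(w)$ is nonincreasing, because each $Q_w(y)/(1-w)$ is nondecreasing. Therefore
\[
g(t)\int_0^t\frac{w}{1-w}\,dw\leq(1-t)g(t).
\]
This says $-\ln(1-t)-t\leq1-t$, i.e., $t\leq1-1/e$.

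Now suppose that $\Gamma(W,t)>0$. Then $W$ is strictly positive, and $J$ extends continuously to $[0,1]$. Averaging over rows gives $t^2Q_w(y)>(1-t)^2Q_{w'}(y)$ for all $w,w'\in[0,1]$ and all $y$. It follows that $t^2\min J>(1-t)^2\max J$. But the left side of \eqref{eq:int} is at least $\frac12t^2\min J$, and the right side is at most $\frac12(1-t)^2\max J$. This is a contradiction.
\end{IEEEproof}

\section{Evaluation of the Guessing Game}
\label{app:game}

\begin{IEEEproof}[Proof of Theorem \ref{the:all}, part 2)]
For $A\subset\sX$ with $|A|=k$, let $\Delta_A$ be the simplex of distributions supported in $A$. On its affine hull, let $\lambda$ be Lebesgue measure normalized by $\lambda(\Delta_A)=1$. The set $\sS$ is the union of the $\binom nk$ polytopes $\sS\cap\Delta_A$. Each is obtained from $\Delta_A$ by removing $k$ disjoint corners, which are copies of $\Delta_A$ scaled by $1/e$. Their total measure is thus
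\[
\Lambda=\tbinom nk(1-ke^{1-k}).
\]
An $\ell_1$-ball of radius $\eps$ in the affine hull is a translate of $\frac\eps2(\Delta_A-\Delta_A)$. The difference body of a $d$-dimensional simplex has $\binom{2d}{d}$ times the volume of the simplex \cite{RS}. So the ball has measure
\[
\beta_\eps=\tbinom{2k-2}{k-1}(\eps/2)^{k-1}.
\]

For the upper bound, let $\sS'$ consist of the points of $\sS$ with $k$ entries greater than $\eps$. Then $\lambda(\sS')=\Lambda-O(\eps)$. Points of $\sS'$ with different supports are more than $2\eps$ apart, so a ball $B(a,\eps)$ meets $\sS'$ in at most one simplex $\Delta_A$. Move the mass of $a$ outside $A$ to one letter of $A$, obtaining $a'\in\Delta_A$. Then $\|a'-p\|\leq\|a-p\|$ for all $p\in\Delta_A$. Hence $\lambda(\sS'\cap B(a,\eps))\leq\beta_\eps$. For any $\mu$, Fubini's theorem gives
\[
\int_{\sS'}\mu(B(p,\eps))\,d\lambda(p)\leq\beta_\eps.
\]
Thus $v(\sS,\eps)\leq\beta_\eps/(\Lambda-O(\eps))$.

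For the lower bound, let $N_A$ be the $\eps$-neighborhood of $\sS\cap\Delta_A$ in the affine hull of $\Delta_A$. Draw $z$ uniformly from the disjoint union of the sets $N_A$, which has measure $\Lambda+O(\eps)$. Guess $a=z^+/\|z^+\|$, where $z^+$ and $z^-$ are the positive and negative parts of $z$. Since $\|z^+\|-1=\|z^-\|$, every distribution $p$ satisfies
\[
\|p-a\|\leq\|p-z^+\|+\|z^-\|=\|p-z\|.
\]
For $p\in\sS\cap\Delta_A$, the whole $\eps$-ball about $p$ in the affine hull lies in $N_A$. Thus $v(\sS,\eps)\geq\beta_\eps/(\Lambda+O(\eps))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:all}, part 3)]
Let $\gamma=1-\eps/2$ and $j=\lfloor\gamma n/8\rfloor$. The claimed bound is $\exp(2-\gamma^2n/8)$, which is trivial if $j<2$. Otherwise, let $A$ be a uniformly random subset of $\sX$ of size $j$, and let $p_A$ be uniform on $A$. Since $2\leq j\leq m$, we have $p_A\in\sS$.

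Fix $a\in\sP(\sX)$. Then $\|a-p_A\|\leq\eps$ is equivalent to
\[
Z:=\sum_{x\in A}\min\{ja(x),1\}\geq\gamma j.
\]
The $n$ numbers $\min\{ja(x),1\}$ lie in $[0,1]$ and have mean at most $j/n$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Using $8^z\leq1+7z$ on $[0,1]$, we get
\[
\mathbb{E}\,8^Z\leq(1+7j/n)^j\leq e^{7\gamma j/8}.
\]
Markov's inequality now gives
\[
\Pr\{Z\geq\gamma j\}\leq e^{(7/8-\ln8)\gamma j}\leq e^{-\gamma j}\leq e^{1-\gamma^2n/8}.
\]
Averaging over $a$ with respect to any $\mu$ shows that some $A$ has $\mu(B(p_A,\eps))\leq e^{1-\gamma^2n/8}$, which proves the claim.
\end{IEEEproof}

% =====================================================================
\end{document}
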